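# A SHORT PROOF OF THE IDENTIFIABILITY DICHOTOMY IN PERFORMATIVE REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a performative MDP the environment responds to the deployed policy, and the learner sees that response only where the policy goes. For responses that tilt a base model exponentially, Anonymous (2027, Theorem 2) characterizes when Fisher information diverges. Along converging deployments, it stays bounded exactly on a *blind subspace*. This note proves that theorem in full from the definition of the model. A successor and a reward together are one draw from an exponential family, so a single Hessian compares the information with a weighted sum of squares. One triangle inequality then replaces the changing response features by their limit. What remains is a fixed combination of visit counts, from which boundedness, divergence and the linear rate are read off together.

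## 1 INTRODUCTION

Performative reinforcement learning (Mandal et al., 2023) studies MDPs whose transitions and rewards depend on the policy in use. A learner that settles on a policy may abandon some actions and lose the evidence they supply. The main result of *Identifiability and Exploration in Performative Reinforcement Learning* (Anonymous, 2027, Theorem 2; below, "the source") says exactly which parameter directions are affected.

The source's proof is the only one I know of. It rests on four auxiliary results: a floor on transition probabilities, an information formula obtained from scores and a martingale argument, a variance inequality, and a lemma on increasing matrices. It then makes separate estimates for blind directions, divergent directions and the linear rate. Most of these steps can be merged or avoided.

**Contributions.**

- **One Hessian for a whole trajectory.** The log-likelihood is a linear function minus a sum of log-partition functions. Its curvature gives the needed bounds without a martingale, a probability floor or a variance inequality (Proposition 1).
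- **One inequality for both sides of the dichotomy.** Freezing the features at their limit changes a weighted $\ell^2$ norm by a bounded amount. This replaces the three separate estimates (Theorem 1) and also gives the order of growth in every direction (Corollary 1).

The model and the theorem belong to the source, and the tools are classical (Appendix A). The contribution is the shorter derivation, which assumes no result of the source.

## 2 SETTING

**Performative MDP.** The sets $S$ and $A$ are finite, and $x=(s,a)$ denotes a state–action *pair*. Fix $\gamma\in(0,1)$, $\kappa>0$, a base reward $r_0$, and an initial distribution $\rho$ and base kernel $P_0$, both of full support. For $j=1,\dots,p$ we are given $W_j\in\mathbb R^{S\times A}$, $\phi_j\in\mathbb R^S$ and $B_j\in\mathbb R^{S\times A\times S}$ with $\sum_{s'}B_j(x,s')=0$. Under the parameter $\epsilon\in\mathbb R^p$, a policy $\pi$ faces

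$$
P^\epsilon_\pi(s'\mid x)\propto P_0(s'\mid x)\exp\Big(\sum_j\epsilon_jg_j(\pi)B_j(x,s')\Big),\qquad
r^\epsilon_\pi(x)=r_0(x)-\kappa\sum_j\epsilon_jg_j(\pi)W_j(x). \tag{1}
$$

The *features* are $g_j(\pi)=\langle\phi_j,d^0_\pi\rangle$, where the probability vector $d^0_\pi$ is the normalized $\gamma$-discounted state occupancy of $\pi$ under $P_0$. All we need is that $g(\pi)$ does not depend on $\epsilon$ and that $|g_j(\pi)|\le\|\phi_j\|_\infty$.

**Observation model.** A deployment runs $\pi$ for $H$ steps from $s_0\sim\rho$. Step $h$ records the pair $x_h$, the successor $s_{h+1}$, and a reward $y_h$ equal to $r^\epsilon_\pi(x_h)$ plus independent $N(0,\sigma_r^2)$ noise, with $\sigma_r>0$. The visitation weights

$$\bar w_\pi(x)=\frac1H\sum_{h<H}\Pr(x_h=x)$$

sum to one. If $\ell(\epsilon)$ is the log-likelihood of the trajectory, its Fisher information is $I_O(\pi)=\mathbb E_\epsilon[\nabla\ell\,\nabla\ell^\top]$. Both $\bar w_\pi$ and $I_O(\pi)$ are evaluated at the true parameter.

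**Observation blocks.** Let $D_g=\operatorname{diag}(g)$, and let $O_x$ be the $(|S|+1)\times p$ matrix whose $j$th column is $\big(B_j(x,\cdot),\ \kappa W_j(x)/\sigma_r\big)$. Its range lies in

$$U=\Big\{(b,m)\in\mathbb R^S\times\mathbb R:\ \sum_{s'}b(s')=0\Big\}.$$

Unmarked norms are Euclidean for vectors and operator norms for matrices.

## 3 INFORMATION AND IDENTIFIABILITY

Up to constant factors, the information in one deployment is the sum of squares

$$q_\pi(v)=\sum_x\bar w_\pi(x)\,\|O_xD_{g(\pi)}v\|^2 .$$

The source also passes through this comparison. Appendix B.1 reaches it directly.

**Proposition 1** (One deployment)**.** *There are constants $0<c\le C<\infty$ such that $c\,q_\pi(v)\le v^\top I_O(\pi)v\le C\,q_\pi(v)$ for every policy $\pi$ and every $v\in\mathbb R^p$.*

The reason is that $O_xD_{g(\pi)}\epsilon$ is the natural parameter of what a visit to $x$ reveals. It stays in a bounded set, on which the log-partition function has positive curvature along $U$.

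**Converging deployments.** Fix a sequence of policies $\pi_1,\pi_2,\dots$, and write $I_T=\sum_{t\le T}I_O(\pi_t)$, $g_t=g(\pi_t)$ and $\bar w_t=\bar w_{\pi_t}$.

**Theorem 1** (Identifiability dichotomy; Anonymous, 2027, Theorem 2)**.**

*(a) $\lambda_{\min}(I_T)\to\infty$ if and only if $\sum_t\sum_x\bar w_t(x)\|O_xD_{g_t}v\|^2=\infty$ for every $v\ne0$.*

*(b) Assume $\pi_t\to\pi_\infty$ and $\sum_t\|g_t-g_\infty\|_\infty^2<\infty$, where $g_\infty=g(\pi_\infty)$. Put*

$$\mathcal R=\Big\{x:\sum_t\bar w_t(x)=\infty\Big\},\qquad
\mathcal N=\{v:\ O_xD_{g_\infty}v=0\text{ for all }x\in\mathcal R\}.$$

- *(i) If $v\in\mathcal N$, then $\sup_Tv^\top I_Tv<\infty$.*
- *(ii) If $v\notin\mathcal N$, then $v^\top I_Tv\to\infty$. The growth is $\Theta(T)$ if some pair $x$ has $O_xD_{g_\infty}v\neq0$ and $\liminf_t\bar w_t(x)>0$.*
- *(iii) $\lambda_{\min}(I_T)\to\infty$ if and only if $\mathcal N=\{0\}$.*

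To see why (b) holds, let $n_T(x)=\sum_{t\le T}\bar w_t(x)$. If every $g_t$ equalled $g_\infty$, then $\sum_{t\le T}q_{\pi_t}(v)$ would be $\sum_xn_T(x)\|O_xD_{g_\infty}v\|^2$, for which the claims are evident. Square-summability keeps the square roots of these two sums a bounded distance apart. The same observation covers all rates between bounded and linear.

**Corollary 1** (Order of growth)**.** *Under the hypotheses of (b), for each fixed $v$,*

$$1+v^\top I_Tv=\Theta\Big(1+\sum_{x:\ O_xD_{g_\infty}v\ne0}n_T(x)\Big).$$

## 4 WHAT THE PROOF REMOVES, AND WHAT IT KEEPS

Table 1 compares the two arguments, counting only the parts of the source that its Theorem 2 needs.

Table 1: The two proofs, step by step. Result numbers in the middle column are the source's.

| task | source | this note |
|---|---|---|
| information in a trajectory | two scores, their covariances and their uncorrelatedness, then a martingale to cancel cross terms (Theorem 1) | the Hessian of one log-likelihood |
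| comparison with $q_\pi$ | a probability floor (Lemma 1) and a two-sided variance inequality (Corollary 1) | a positive continuous function on a compact set |
| from directions to $\lambda_{\min}$ | compactness, by subsequences (Lemma 2) | the same idea, by an open cover |
| boundedness on $\mathcal N$ | separate estimates on and off $\mathcal R$ | the triangle inequality (3) |
| divergence off $\mathcal N$ | a burn-in time for the features | read off from (3) |
| linear rate | a second burn-in time, for the weights | read off from (3) |

**Discussion.** The original proof is already elementary, so the gain is in the number of computations and cases. The price is that $c$ and $C$ are not explicit, but the theorem makes no claim about them. The source's regret bounds and its other observation models are outside the scope of this note.

## REFERENCES

Anonymous (2027). Identifiability and exploration in performative reinforcement learning. Under review at *ICLR 2027*.

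Arampatzis, G., Katsoulakis, M. A., and Pantazis, Y. (2015). Pathwise sensitivity analysis in transient regimes. arXiv:1502.05430.

Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley.

Bittanti, S., Bolzern, P., and Campi, M. (1990). Recursive least-squares identification algorithms with incomplete excitation: convergence analysis and application to adaptive control. *IEEE Transactions on Automatic Control*, 35(12):1371–1373.

Borkar, V. and Varaiya, P. (1979). Adaptive control of Markov chains, I: Finite parameter set. *IEEE Transactions on Automatic Control*, 24(6):953–957.

Fahrmeir, L. and Kaufmann, H. (1985). Consistency and asymptotic normality of the maximum likelihood estimator in generalized linear models. *Annals of Statistics*, 13(1):342–368.

Mandal, D. (2026). Local and global stability in performative reinforcement learning. arXiv:2609.06467.

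Mandal, D., Triantafyllou, S., and Radanovic, G. (2023). Performative reinforcement learning. In *ICML*.

Rudin, W. (1976). *Principles of Mathematical Analysis*, 3rd edition. McGraw-Hill.

Sastry, S. and Bodson, M. (1989). *Adaptive Control: Stability, Convergence, and Robustness*. Prentice-Hall.

Sun, W., Jiang, N., Krishnamurthy, A., Agarwal, A., and Langford, J. (2019). Model-based RL in contextual decision processes: PAC bounds and exponential improvements over model-free approaches. In *COLT*. arXiv:1811.08540.

Ziemann, I. and Sandberg, H. (2020). On uninformative optimal policies in adaptive LQR with unknown $B$-matrix. arXiv:2011.09288.

*Roadmap.* Appendix A credits the ideas used. Appendix B contains the complete proofs.

## A RELATED WORK

**Closed-loop identification and excitation.** Loss of identifiability under feedback is well known for Markov chains (Borkar and Varaiya, 1979), least squares (Bittanti et al., 1990) and LQR (Ziemann and Sandberg, 2020). Inequality (3) is a cumulative analogue of the fact that an $L^2$ perturbation preserves persistent excitation (Sastry and Bodson, 1989, Chapter 2). The source bounds the same perturbation, $O_x(D_{g_t}-D_{g_\infty})v$, for $v\in\mathcal N$ and $x\in\mathcal R$. Applying that bound to all directions and pairs inside one norm is what removes the cases.

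**Exponential families.** The information identity and the strict convexity of log-partition functions are textbook facts (Barndorff-Nielsen, 1978). Proposition 1 follows the usual reasoning for generalized linear models with regressors in a compact set (Fahrmeir and Kaufmann, 1985). Sun et al. (2019, Appendix G) treat reward and successor as one exponential family and assume two-sided Hessian bounds. Arampatzis et al. (2015, Theorem 3.1) decompose the information of a Markov path over its steps.

**Performative RL and the source's argument.** Mandal et al. (2023) and Mandal (2026) study stability rather than identification. The closest work is the source, whose compactness step is kept here. That step is the argument behind Dini's theorem (Rudin, 1976, Theorem 7.13).

## B PROOFS

### B.1 Proof of Proposition 1

*Likelihood.* Fix $\pi$, and put $\eta_x=O_xD_{g(\pi)}\epsilon$ and $z_h=(r_0(x_h)-y_h)/\sigma_r$. Write $\eta_x=(\beta,\mu)\in\mathbb R^S\times\mathbb R$. By (1), a step at $x$ draws its successor with probabilities proportional to $P_0(s'\mid x)e^{\beta(s')}$ and, independently, draws $z_h\sim N(\mu,1)$. The log-likelihood of a trajectory, relative to the parameter $0$, is therefore

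$$
\ell(\epsilon)=\sum_{h<H}\Big[\big\langle\eta_{x_h},(e_{s_{h+1}},z_h)\big\rangle-\psi_{x_h}(\eta_{x_h})\Big],
\qquad
\psi_x(\beta,\mu)=\log\sum_{s'}P_0(s'\mid x)e^{\beta(s')}+\frac{\mu^2}{2},
$$

where $e_s$ is a standard basis vector of $\mathbb R^S$.

Differentiating $\mathbb E_0\,e^{\ell(\epsilon)}=1$ twice gives $I_O(\pi)=-\mathbb E_\epsilon\nabla^2\ell$. (Locally uniformly in $\epsilon$, the derivatives of $e^\ell$ involved are at most $Me^{M\sum_h|z_h|}$ for a constant $M$. This is integrable, since the $z_h$ are independent standard normals under the parameter $0$.) The inner products in $\ell$ are linear in $\epsilon$, and $x$ is visited $H\bar w_\pi(x)$ times in expectation. Hence

$$
v^\top I_O(\pi)v=H\sum_x\bar w_\pi(x)\,u_x^\top\nabla^2\psi_x(\eta_x)\,u_x,\qquad u_x=O_xD_{g(\pi)}v\in U. \tag{2}
$$

*Curvature.* For $u=(b,m)\in U$ and any $\eta=(\beta,\mu)$, differentiation gives

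$$u^\top\nabla^2\psi_x(\eta)\,u=\operatorname{Var}\,b(s')+m^2,$$

where $s'$ has the full-support law proportional to $P_0(s'\mid x)e^{\beta(s')}$. This vanishes only if $m=0$ and $b$ is constant. Since $b$ sums to zero, that forces $u=0$.

The features are bounded, so one closed ball contains $\eta_x$ for all $x$ and $\pi$. Let $\eta$ range over this ball, $u$ over the unit sphere of $U$, and $x$ over the finitely many pairs. On this compact set, $H\,u^\top\nabla^2\psi_x(\eta)u$ is continuous and positive, so it has a minimum $c>0$ and a maximum $C$. By homogeneity in $u$, the right side of (2) lies between $c\,q_\pi(v)$ and $C\,q_\pi(v)$. □

### B.2 Proof of Theorem 1

Put $Q_T(v)=\sum_{t\le T}q_{\pi_t}(v)$. Proposition 1 gives $c\,Q_T(v)\le v^\top I_Tv\le C\,Q_T(v)$.

(a) The series condition thus says that $v^\top I_Tv\to\infty$ for every $v\neq0$, which certainly holds if $\lambda_{\min}(I_T)\to\infty$. Conversely, assume the condition and fix $L$. The open sets $\{v:v^\top I_Tv>L\}$ increase with $T$ and cover the unit sphere. By compactness one of them contains the sphere, so $\lambda_{\min}(I_T)>L$ from that $T$ on.

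(b) Freeze the features at their limit by setting

$$\bar Q_T(v)=\sum_{t\le T}\sum_x\bar w_t(x)\|O_xD_{g_\infty}v\|^2=\sum_xn_T(x)\,\|O_xD_{g_\infty}v\|^2 .$$

Then $\sqrt{Q_T(v)}$ and $\sqrt{\bar Q_T(v)}$ are the $\ell^2$ norms, with the same weights $\bar w_t(x)$, of the arrays $(O_xD_{g_t}v)_{t\le T,x}$ and $(O_xD_{g_\infty}v)_{t\le T,x}$. Since $\sum_x\bar w_t(x)=1$, the triangle inequality gives

$$
\Big|\sqrt{Q_T(v)}-\sqrt{\bar Q_T(v)}\Big|\ \le\ \|v\|\,\max_x\|O_x\|\,\Big(\sum_{t\ge1}\|g_t-g_\infty\|_\infty^2\Big)^{1/2}. \tag{3}
$$

The right side is finite and does not depend on $T$. So $v^\top I_Tv$ is bounded, tends to infinity, or is $\Theta(T)$ exactly when the same is true of $\bar Q_T(v)$.

Now $\bar Q_T(v)$ is a combination, with fixed positive coefficients, of the counts $n_T(x)\le T$ at the finitely many pairs with $O_xD_{g_\infty}v\ne0$. If none of these pairs is in $\mathcal R$, that is, if $v\in\mathcal N$, it is bounded. Otherwise it tends to infinity, and it is $\Theta(T)$ if one of them has $\liminf_t\bar w_t(x)>0$. This proves (i) and (ii). The series in (a) therefore diverges exactly when $v\notin\mathcal N$, which gives (iii). □

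### B.3 Proof of Corollary 1

Fix $v$. By (3), $1+\sqrt{Q_T(v)}$ and $1+\sqrt{\bar Q_T(v)}$ are within a constant factor of each other. Squaring and applying Proposition 1 gives $1+v^\top I_Tv=\Theta(1+\bar Q_T(v))$. Finally, $\bar Q_T(v)$ is a fixed positive combination of the counts in the statement. □
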